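\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Int}{int}

\begin{document}

\begin{frontmatter}

\title{A Closing Lemma for Multiple Fixed Points and a Converse of the Contraction Principle in Oligopoly Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Contraction conditions on the response functions are the usual sufficient conditions for an oligopoly to reach its equilibrium. We prove a global nonlinear converse. Each firm chooses a number from an interval and responds to at least two outputs. For an open and dense set of $C^r$ response systems, $1\le r\le\infty$, exactly one of two things happens: after a change of units the system contracts towards its equilibrium, or some bounded periodic delays of information produce an exact nonconstant cycle. Thus contraction, stability under bounded delays, uniqueness of multiple fixed points and, for best responses, dominance solvability are generically equivalent. Generically the cycles are also dense in the set of rationalizable outputs. The main tool is a closing lemma which, under explicit nondegeneracy and covering conditions, needs no perturbation of the response functions. We apply it to nonlinear Cournot markets. An example shows that the equivalence fails for some continuous systems, and that no fixed bound on the delays is sufficient, even generically.
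\end{abstract}

\begin{keyword}
coupled fixed points \sep multiple fixed points \sep closing lemma \sep response functions \sep asynchronous iterations \sep dominance solvability
\MSC[2020] 47H10 \sep 37C20 \sep 39A30 \sep 91B54
\end{keyword}

\end{frontmatter}

\section{Introduction}

The contraction principle gives a unique fixed point, convergence of the successive iterations and error estimates, all from a single inequality. Dzhabarova, Kabaivanov, Ruseva and Zlatanov \cite{DKRZ} used it to study a duopoly in which each firm revises its output in view of both outputs. The equilibrium is then a coupled fixed point, in a sense that extends \cite{GL}. They looked for conditions on the response functions alone under which the market settles from every initial state. Further sufficient conditions have followed, see \cite{BPZ} and the references there. We ask how far such conditions are necessary.

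For one map there are classical answers. If all iterates of a map have a unique fixed point, then it is a contraction in some metric \cite{Bessaga}, but this metric may have nothing to do with the topology. To preserve the topology one assumes that the iterations converge \cite{Janos}; see also \cite{Zhelinski}. On a compact interval, convergence follows from the absence of cycles of period two \cite{Coppel}. Accordingly, for two players who react only to each other, global stability is equivalent to dominance solvability \cite{Moulin}.

When a response has several arguments, a contraction in the maximum metric yields more. The iterations converge even if the arguments are observed with different delays \cite{Bertsekas}. Also, apart from the equilibrium there are no coupled, tripled or other multiple fixed points (see \cite{CB} for this notion). A converse has to start from these properties. Converses are known for linear maps \cite{CM}, for finite state spaces \cite{UD}, and for mixed monotone maps, where it is enough to exclude nontrivial coupled fixed points (see \cite{ACK}). Moulin \cite{Moulin} gives local criteria, and Tsitsiklis \cite{Tsitsiklis} gives Lyapunov type criteria for unrestricted orders of updating. To our knowledge, no global converse for general nonlinear responses has been obtained from bounded delays or from multiple fixed points.

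The difficulty is the following. If a system does not contract, then some output other than the equilibrium is a response to outputs which are again responses, and so on indefinitely. These outputs form an exponentially growing tree, whereas a market with bounded delays remembers only finitely many numbers. The tree has to be closed up into a finite set, and it has to be closed exactly.

We prove that this can be done (Theorem \ref{th:closing}). We deduce that for an open and dense set of smooth systems, uniqueness of the multiple fixed point is equivalent to contraction towards the equilibrium (Theorem \ref{th:main}). We also obtain a counterpart of Pugh's general density theorem \cite{Pugh}, valid in every $C^r$ topology. In the application section we treat Cournot markets and show that the converse is false without some restriction on the system.

\section{Preliminaries}

Let $N\ge2$, let $A_1,\dots,A_N$ be compact intervals of positive length and let $A=\prod_iA_i$. Firm $i$ observes the outputs with indices in a set $I_i\subseteq\{1,\dots,N\}$. We assume throughout that $|I_i|\ge2$ and that the graph with edges $j\to i$, $j\in I_i$, is strongly connected. This includes the duopoly of \cite{DKRZ}, where $I_1=I_2=\{1,2\}$, and the best responses of $N\ge3$ firms, where $I_i=\{j:j\ne i\}$.

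A \emph{response system} is a tuple $F=(F_1,\dots,F_N)$ of continuous maps $F_i:\prod_{j\in I_i}A_j\to A_i$. For a point $x\in A$ or a product set $B=\prod_jB_j$ we write $F_i(x)$ and $F_i(B)$, ignoring the coordinates outside $I_i$. An \emph{equilibrium} is a fixed point of $F:A\to A$. One exists by Brouwer's theorem. Unless stated otherwise, distances are taken in the maximum norm.

\begin{definition}
A delayed iteration is a sequence defined from an arbitrary initial history $x^{-D},\dots,x^0\in A$ by
$$
x_i^{n+1}=F_i\big((x_j^{n-\tau_{ij}(n)})_{j\in I_i}\big),\qquad n\ge0,
$$
where the integer delays satisfy $0\le\tau_{ij}(n)\le n+D$ and $n-\tau_{ij}(n)\to\infty$.
\end{definition}

\begin{definition}
A multiple fixed point of $F$ is a product $S=\prod_iS_i\subseteq A$ of nonempty finite sets such that $S_i\subseteq F_i(S)$ for all $i$. Its order is $\max_i|S_i|$. It is nontrivial if its order exceeds one.
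\end{definition}

For example, if $F_2(x,y)=F_1(y,x)$, then a coupled fixed point $(x,y)$ of $F_1$ in the sense of \cite{GL} gives the multiple fixed point $\{x,y\}^2$.

\begin{definition}\label{def:contr}
The system $F$ is contractive if there are $\xi\in A$, $k\in(0,1)$ and continuous strictly increasing changes of units $h_i:A_i\to\mathbb R$ such that the metric $\rho(x,y)=\max_i|h_i(x_i)-h_i(y_i)|$ satisfies
\begin{equation}\label{eq:contr}
\rho(F(x),\xi)\le k\rho(x,\xi)\qquad\text{for all }x\in A.
\end{equation}
\end{definition}

A \emph{box} is a product of nonempty compact intervals, and an open box is a product of nonempty open intervals. Put $K^0=A$ and $K_i^{n+1}=F_i(K^n)$. These boxes decrease to a box $K=K(F)$.

\begin{definition}
A box $B\subseteq A$ with nonempty interior is strictly covered if $B_i\subseteq\Int F_i(B)$ for all $i$.
\end{definition}

This says that on $B$ each $F_i$ takes values on both sides of $B_i$. Hence the property persists under uniformly small perturbations of $F$.

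\begin{lemma}\label{lem:basic}
\begin{enumerate}[\normalfont (i)]
\item We have $F_i(K)=K_i$, and $K$ contains every product set $S\subseteq A$ with $S_i\subseteq F_i(S)$ for all $i$.
\item Any neighbourhood of $K(F)$ contains $K(G)$ for all $G$ uniformly close enough to $F$.
\item If $S$ is a multiple fixed point of order $\nu$, then there is a $\nu$-periodic delayed iteration, with $\nu$-periodic delays less than $\nu$, in which the set of outputs of firm $i$ is $S_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The equality follows from compactness, and $S\subseteq K^n$ by induction.

(ii) If $G_n\to F$ uniformly and the boxes $K(G_n)$ converge to a box $L$, then $F_i(L)=L_i$. Hence $L\subseteq K(F)$.

(iii) Choose $\nu$-periodic sequences $(x_i^n)_{n\in\mathbb Z}$ with ranges $S_i$. Any $\nu$ consecutive terms exhaust $S_i$. So the arguments needed to produce $x_i^{n+1}$ are available with delays less than $\nu$, which can be chosen periodically.
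\end{proof}

\begin{lemma}[Poincar\'e--Miranda, see \cite{Kulpa}]\label{lem:PM}
Let $Q=\prod_aQ_a$ be a finite product of compact intervals. For each $a$ let $\psi_a:Q\to\mathbb R$ be continuous, nonpositive where the $a$-th coordinate is minimal and nonnegative where it is maximal. Then the functions $\psi_a$ have a common zero.
\end{lemma}

We will need compositions of the responses. A \emph{term of type $i$} is either a variable ranging over $A_i$, or a composition $F_i((R_j)_{j\in I_i})$, where the $R_j$ are terms of type $j$ with disjoint sets of variables. We denote by
$$
T_i(w)=F_i\big((F_j(w^j))_{j\in I_i}\big)
$$
the term with two full levels. Its blocks of variables $w^j$ are independent, so it has at least four variables.

An interior point of the domain of $F_i$ is \emph{regular} if $F_i$ is $C^\infty$ near it and all its first partial derivatives are nonzero there. A point is regular for a term if every response in the term is evaluated at a regular point. All first partial derivatives of the term are then nonzero.

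\begin{definition}
A term $T$ has a symmetry if, on some open box of regular points,
\begin{equation}\label{eq:sym}
V_0(T(w))=\sum_\alpha V_\alpha(w_\alpha)\,\partial_\alpha T(w)
\end{equation}
for some $C^\infty$ functions $V_0,V_\alpha$ of one variable, and the left side is not identically zero.
\end{definition}

\begin{definition}
The system $F$ is nondegenerate if for every $i$:
\begin{enumerate}[\normalfont (N1)]
\item for each box $B\subseteq A$ with nonempty interior, every $s\in\Int F_i(B)$ is the value of $F_i$ at a regular point in $\Int B$;
\item the term $T_i$ has no symmetry.
\end{enumerate}
\end{definition}

Smoothness is required only near regular points, so corner responses are allowed.

\section{Main Results}

\subsection{Contractive systems}

We first identify the contractive systems. This part is elementary. It combines the nested boxes of \cite{Bertsekas} with a change of metric in the spirit of \cite{Janos}.

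\begin{theorem}\label{th:contr}
A response system is contractive if and only if $K$ is a single point $\xi$. In this case $k\in(0,1)$ can be prescribed arbitrarily, and
\begin{enumerate}[\normalfont (I)]
\item every delayed iteration converges to $\xi$;
\item if the delays do not exceed $D$, then $\rho(x^n,\xi)\le k^{n/(D+1)}\max_{-D\le m\le0}\rho(x^m,\xi)$;
\item without delays, $\rho(x^n,\xi)\le\frac{k^n}{1-k}\rho(x^1,x^0)$ and $\rho(x^n,\xi)\le\frac{k}{1-k}\rho(x^n,x^{n-1})$.
\end{enumerate}
\end{theorem}

\begin{proof}
The closed $\rho$-balls are boxes. So (\ref{eq:contr}) gives $\max_{K^{n+1}}\rho(\cdot,\xi)\le k\max_{K^n}\rho(\cdot,\xi)$, and $K=\{\xi\}$.

Conversely, let $K=\{\xi\}$. Extend $F$ to $\mathbb R^N$ by composing it with the coordinatewise projection onto $A$. Let $B^0$ and $B^1$ be the closed neighbourhoods of $A$ of radii $3$ and $2$. Let $B_i^{n+2}$ be the closed $2^{-n}$-neighbourhood of $F_i(B^n)$. By induction $B^{n+1}\subseteq\Int B^n$. The intersection $L$ of these boxes satisfies $L_i=F_i(L)\subseteq A_i$, so $L=\{\xi\}$.

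Let $h_i$ take the values $-k^n$ and $k^n$ at the left and right ends of $B_i^n$, be affine between consecutive ends, and vanish at $\xi_i$. If $x\in B^n\setminus B^{n+1}$, then $\rho(x,\xi)>k^{n+1}$ and $\rho(F(x),\xi)\le k^{n+2}$. This proves (\ref{eq:contr}).

For a delayed iteration, (\ref{eq:contr}) gives $\limsup\rho(x^n,\xi)\le k\limsup\rho(x^n,\xi)$, which proves (I). Induction on $n$ proves (II). For (III), use also the inequality $(1-k)\rho(x,\xi)\le\rho(x,F(x))$.
\end{proof}

Inequality (\ref{eq:contr}) compares a point with the equilibrium, while the condition in \cite{DKRZ} compares two arbitrary points. The latter condition is not necessary, even generically. On $[0,1]^2$ let $F_2=1/4$. Let $F_1$ be smooth with values in $(0,1)$, equal to $1/2$ for $y\le1/2$, and such that $F_1(\cdot,1)$ crosses the diagonal three times. For every $C^1$-close system $K$ is a point. Yet $F_1(\cdot,1)$ keeps several fixed points, so it is not a contraction in any metric.

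\subsection{The closing lemma}

In this subsection $F$ is nondegenerate, $B$ is strictly covered and $U_i=\Int B_i$. A regular point of a term is \emph{admissible} if each variable and each proper subterm of type $j$ takes its value in $U_j$. The admissible points form an open set. By (N1) and induction on the term, a term of type $i$ other than a variable takes every value $s\in B_i$ at an admissible point.

For small $\delta>0$, cover each $B_i$ by a finite list of closed intervals $Q_a\subseteq B_i$ of length $\delta$. We say that these indices $a$ have type $i$. Let $Q^\delta=\prod_aQ_a$, the product being over the indices of all types. A point $C=(c_a)\in Q^\delta$ thus provides a $\delta$-net in each $B_i$. An \emph{expression of type $i$} is a function on $Q^\delta$ obtained from a term of type $i$ by replacing each variable by a coordinate of the same type. Repetitions are allowed. The expression is \emph{proper} if the term is not a variable.

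We want a point $C$ each of whose coordinates is the value at $C$ of a proper expression. We will show that a coordinate cannot move from one end of its interval to the other without crossing such a value, and then apply Lemma \ref{lem:PM}. The first step is that a composition without additive structure turns nets into much finer nets. This is analogous to the theorem of Elekes and R\'onyai \cite{ER}, although we do not use that theorem.

\begin{lemma}\label{lem:twist}
Every open box of regular points of $T=T_i$ contains a point at which $\partial_\gamma(\partial_\beta T/\partial_\alpha T)\ne0$ for some three distinct indices $\alpha,\beta,\gamma$.
\end{lemma}

\begin{proof}
Otherwise each ratio $r_{\beta\alpha}=\partial_\beta T/\partial_\alpha T$ depends only on $w_\alpha$ and $w_\beta$. Fix a value of $w_1$, and for $\alpha\ge2$ let $u_\alpha(w_\alpha)$ be $r_{\alpha1}$ at this value. For $\alpha,\beta\ge2$ the ratio $r_{\beta\alpha}=r_{\beta1}/r_{\alpha1}$ does not depend on $w_1$, so it equals $u_\beta/u_\alpha$. Hence $\Lambda=\partial_\alpha T/u_\alpha$ is the same function for all $\alpha\ge2$.

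The function $u_1=\partial_1T/\Lambda$ equals both $r_{12}u_2$ and $r_{13}u_3$, so it depends only on $w_1$. Therefore $dT=\Lambda\,d\Psi$, where $\Psi=\sum_\alpha\int u_\alpha\,dw_\alpha$. On a smaller box $T=H(\Psi)$ with $H'\ne0$. Then (\ref{eq:sym}) holds with $V_1=1/u_1$, $V_\alpha=0$ for $\alpha\ge2$, and $V_0=H'\circ H^{-1}$. This contradicts (N2).
\end{proof}

We next introduce notation for comparing two nets at the scale $\delta$. Let $\delta_n\to0$ and $C_n,C_n'\in Q^{\delta_n}$ be arbitrary. In the rest of this subsection all limits in $n$ are taken along one fixed free ultrafilter, so that they exist in $[-\infty,\infty]$. Auxiliary sequences need only be defined for a set of $n$ in the ultrafilter.

A \emph{track of type $j$} is a sequence $p=(p_n,p_n')=(E_n(C_n),E_n(C_n'))$, where the $E_n$ are expressions of type $j$, such that the \emph{drift}
$$
v(p)=\lim\frac{p_n'-p_n}{\delta_n}
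$$
is finite. The track is \emph{located} at $\lim p_n$, and it is proper if the $E_n$ are proper. For a real sequence $s$ put
$$
[p-s]=\lim\frac{p_n-s_n}{\delta_n}.
$$
In this notation a number stands for a constant sequence, and a track $q$ stands for $(q_n)$. If the locations of tracks $p^\alpha$ form a regular point $w$ of a term $T$, then substitution gives a track $T(p)$. By the mean value theorem
\begin{equation}\label{eq:chain}
v(T(p))=\sum_\alpha\partial_\alpha T(w)\,v(p^\alpha),\qquad
[T(p)-T(s)]=\sum_\alpha\partial_\alpha T(w)\,[p^\alpha-s^\alpha],
\end{equation}
provided that the brackets on the right are finite.

For $x\in B_j$ let $a=a(n,x)$ be the first index of type $j$ in the cover of mesh $\delta_n$ with $x\in Q_a$. Put $V_j^n(x)=(c'_{n,a}-c_{n,a})/\delta_n$. This is a step function with $|V_j^n|\le1$. If $\lim s_n\in U_j$, the coordinates with indices $a(n,s_n)$ form the \emph{basic track} $p$ attached to $s$. It satisfies
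\begin{equation}\label{eq:basictrack}
|[p-s]|\le1,\qquad v(p)=\lim V_j^n(s_n)\in[-1,1].
\end{equation}

\begin{lemma}\label{lem:refine}
For each $j$ and $\bar s\in B_j$ there is $M<\infty$ with the following property. For every sequence $s$ with limit $\bar s$ and every nonempty open interval $J\subseteq\mathbb R$, there is a proper track $p$ of type $j$ with $[p-s]\in J$ and $|v(p)|\le M$.
\end{lemma}

\begin{proof}
Take an admissible point $y$ of $F_j$ with $F_j(y)=\bar s$, and distinct $k,l\in I_j$. Let $T$ be the term obtained by substituting $T_k$ for the $k$-th argument of $F_j$. Take an admissible point $z$ of $T_k$ with $T_k(z)=y_k$. By the implicit function theorem, any small change of $z$ can be compensated by a change of $y_l$, so that $T$ keeps the value $\bar s$. By Lemma \ref{lem:twist} we may therefore assume that $\partial_\gamma(\partial_\beta T_k/\partial_\alpha T_k)\ne0$ at $z$, with $\alpha,\beta,\gamma$ distinct.

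Now vary $z_\gamma$ and compensate by $y_l$. We obtain admissible points $w(\theta)$ of $T$, for $\theta$ in an open interval $\Theta$, such that
$$
T(w(\theta))=\bar s,\qquad w_\alpha(\theta)=z_\alpha,\qquad w_\beta(\theta)=z_\beta,\qquad
\frac{\partial_\beta T}{\partial_\alpha T}(w(\theta))=\theta .
$$

Let $\mathcal A$ be the set of finite values $[p-z_\alpha]$, where $p$ runs over the basic tracks of the type of the variable $\alpha$. Define $\mathcal B$ in the same way for $\beta$. Applying (\ref{eq:basictrack}) to the sequences $z_\alpha+X\delta_n$ and $z_\beta+X\delta_n$, we see that both sets meet $[X-1,X+1]$ for every real $X$.

Fix a nonempty open interval $J_0$ and $c\in J_0$. The set of $\theta$ for which $\mathcal A+\theta\mathcal B$ meets $J_0$ is open. It is also dense. Indeed, given $\theta_0$, take a large $b\in\mathcal B$ and then $a\in\mathcal A$ with $|a+\theta_0b-c|\le1$. The number $\theta=(c-a)/b$ belongs to the set, and $|\theta-\theta_0|\le1/b$. By Baire's theorem, applied to the intervals $J_0$ with rational ends, we can fix $\theta\in\Theta$ such that $\mathcal A+\theta\mathcal B$ is dense in $\mathbb R$. Put $w=w(\theta)$ and $M=\sum_\mu|\partial_\mu T(w)|$.

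Given $s$, change only the variable $y_l$ in $w$ to obtain $w_n\to w$ with $T(w_n)=s_n$. For each variable other than $\alpha,\beta$, take the basic track attached to the corresponding coordinate of $w_n$. By (\ref{eq:chain}),
$$
[T(p)-s]=\text{const}+\partial_\alpha T(w)\big([p^\alpha-z_\alpha]+\theta[p^\beta-z_\beta]\big).
$$
Suitable basic tracks $p^\alpha,p^\beta$ put this number in $J$, and $|v(T(p))|\le M$.
\end{proof}

\begin{lemma}\label{lem:cross}
For all sufficiently small $\delta$ and every index $a$, the following hold with proper expressions $E$ of the type of $a$.
\begin{enumerate}[\normalfont (i)]
\item For every $C\in Q^\delta$ there is $E$ with $E(C)\in\Int Q_a$.
\item For all $C,C'\in Q^\delta$ with $c_a'=c_a+\delta$ there is $E$ with $(E(C)-c_a)(E(C')-c_a')<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that (i) fails for $\delta_n\to0$, points $C_n$ and indices $a_n$ of one type. Put $C_n'=C_n$ and let $s_n$ be the midpoint of $Q_{a_n}$. Lemma \ref{lem:refine} with $J=(-1/2,1/2)$ gives a contradiction.

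Suppose that (ii) fails for $\delta_n\to0$, points $C_n,C_n'$ and indices $a_n$ of one type $i$. Put $t_n=c_{n,a_n}$ and $\bar t=\lim t_n\in B_i$. Every proper track $u$ of type $i$ satisfies $(u_n-t_n)(u_n'-t_n-\delta_n)\ge0$. Hence, whenever $X=[u-t]$ is finite,
\begin{equation}\label{eq:cut}
X\,(X+v(u)-1)\ge0.
\end{equation}
We will construct $u$ with $v(u)=0$ and $0<X<1$.

\medskip
\emph{Step 1: the order is preserved at the arguments of $F_i$.} Let $y$ be an admissible point of $F_i$ with value $\bar t$, and let $j\in I_i$. Let $p,\tilde p$ be tracks of type $j$ located at $y_j$, with $\Delta=[\tilde p-p]$ finite. We claim that
\begin{equation}\label{eq:order}
\Delta\,(\Delta+v(\tilde p)-v(p))\ge0.
\end{equation}
We may assume $\Delta\ne0$. Choose $l\in I_i\setminus\{j\}$, and fix basic tracks located at the remaining coordinates of $y$, if there are any. Solve $F_i(p_n,s_n,\dots)=t_n$ for the $l$-th argument $s_n\to y_l$. For a track $q$ of type $l$ with $[q-s]$ finite, put $u=F_i(p,q,\dots)$ and $\tilde u=F_i(\tilde p,q,\dots)$. Then
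$$
X=[u-t]=\partial_lF_i(y)[q-s],\qquad \tilde X=[\tilde u-t]=X+\partial_jF_i(y)\Delta .
$$
By Lemma \ref{lem:refine} we can choose $q$ so that $X\tilde X<0$. Put $X'=X+v(u)-1$ and $\tilde X'=\tilde X+v(\tilde u)-1$. By (\ref{eq:cut}), $XX'\ge0$ and $\tilde X\tilde X'\ge0$. Hence $(\tilde X-X)(\tilde X'-X')\ge0$. By (\ref{eq:chain}), this is (\ref{eq:order}) multiplied by $\partial_jF_i(y)^2$.

\medskip
\emph{Step 2: one level lower, close tracks have equal drifts.} Let $\Sigma$ be the set of admissible points of $T_i$ with value $\bar t$. It is a nonempty smooth hypersurface. Let $z\in\Sigma$. Let $p,\tilde p$ be tracks of the type of a variable $\alpha$, located at $z_\alpha$, with $\Delta=[\tilde p-p]$ finite. We claim that $v(p)=v(\tilde p)$.

The variable $\alpha$ is an argument of an inner response $F_j$. Let $\beta$ be another of its arguments, and let $d_\alpha,d_\beta\ne0$ be the corresponding partial derivatives of $F_j$ at $z^j$. Suppose that $\kappa=d_\alpha(v(\tilde p)-v(p))\ne0$. Interchanging the tracks, we may assume $\kappa>0$. By Lemma \ref{lem:refine} we can choose successively tracks $q^0,q^1,\dots$ located at $z_\beta$, with $|v(q^m)|\le M$ and
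$$
\Delta_m=d_\alpha\Delta+d_\beta[q^{m+1}-q^m]\in(-\kappa/2,0).
$$
Apply (\ref{eq:order}) to $F_j(p,q^m,\dots)$ and $F_j(\tilde p,q^{m+1},\dots)$, with fixed basic tracks in the other arguments. Since $\Delta_m<0$, we get
$$
\Delta_m+\kappa+d_\beta\big(v(q^{m+1})-v(q^m)\big)\le0 .
$$
Thus $d_\beta v(q^m)$ decreases by at least $\kappa/2$ at every step. This contradicts $|v(q^m)|\le M$.

\medskip
\emph{Step 3: the drifts vanish on a dense open set.} Fix a variable $\alpha$ of $T_i$, and let $k$ be its type. The projection $z\mapsto z_\alpha$ is an open map on $\Sigma$, because the other partial derivatives of $T_i$ are nonzero. Let $J_\alpha\subseteq U_k$ be its image. We claim that every nonempty open interval $J\subseteq J_\alpha$ contains a nonempty open interval $J'$ such that all tracks of type $k$ located in $J'$ have drift zero.

Put $T=T_k$. Take a box $W$ with nonempty interior, consisting of admissible points of $T$, such that $T(W)\subseteq J$. Let $j(\mu)$ be the type of the variable $\mu$ of $T$. For any sequence $w_n\in W$, let $p^\mu$ be the basic tracks attached to its coordinates, and let $q$ be the basic track attached to $T(w_n)$. Then $[T(p)-q]$ is finite and both tracks are located in $J$. By Step 2, $v(T(p))=v(q)$. Since the sequence $w_n$ is arbitrary, (\ref{eq:chain}) and (\ref{eq:basictrack}) give
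\begin{equation}\label{eq:approx}
\lim\ \sup_{w\in W}\Big|V_k^n(T(w))-\sum_\mu V^n_{j(\mu)}(w_\mu)\,\partial_\mu T(w)\Big|=0 .
\end{equation}

We gain smoothness by integration, a standard device for functional equations \cite{Aczel}. Fix $\mu$, and let $\hat w$ denote the other variables. Let $\chi(\hat w)$ be a smooth probability density with compact support in the interior of the corresponding sides of $W$. By (\ref{eq:approx}), $V^n_{j(\mu)}-R^n_\mu\to0$ uniformly on the side $W_\mu$, where
$$
R_\mu^n(w_\mu)=\int\frac{\chi(\hat w)}{\partial_\mu T(w)}
\Big(V_k^n(T(w))-\sum_{\sigma\ne\mu}V^n_{j(\sigma)}(w_\sigma)\,\partial_\sigma T(w)\Big)\,d\hat w .
$$
In the first summand, take $T(w)$ as a new variable in place of one of the variables in $\hat w$. This is possible because every partial derivative of $T$ is nonzero on $W$. After this substitution $w_\mu$ occurs only in smooth kernels that do not depend on $n$. Since $|V_j^n|\le1$, each derivative of $R_\mu^n$ is bounded on compact subsets of $\Int W_\mu$, uniformly in $n$. Hence $V^n_{j(\mu)}$ converges locally uniformly on $\Int W_\mu$ to a $C^\infty$ function $V_\mu$.

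The map $T$ is a submersion. So (\ref{eq:approx}) shows that $V_k^n$ converges locally uniformly on $J'=T(\Int W)$ to a $C^\infty$ function $V_0$, and that (\ref{eq:sym}) holds on $\Int W$. By (N2), $V_0=0$ on $J'$. If $p$ is a track of type $k$ located in $J'$, compare it with the basic track attached to $(p_n)$. Step 2 gives $v(p)=\lim V_k^n(p_n)=0$, as claimed.

\medskip
\emph{Step 4: the contradiction.} For each $\alpha$, the union of the intervals $J'$ from Step 3 is open and dense in $J_\alpha$. Its preimage is open and dense in $\Sigma$. Choose $z$ in the intersection of these finitely many preimages. Take basic tracks located at all coordinates of $z$ but one. Solve $T_i=t_n$ for the remaining variable, and apply Lemma \ref{lem:refine} to the resulting sequence. This gives tracks $p^\alpha$ located at $z_\alpha$ such that $u=T_i(p)$ satisfies $[u-t]\in(0,1)$. All $p^\alpha$ have drift zero, so $v(u)=0$. This contradicts (\ref{eq:cut}).
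\end{proof}

\begin{theorem}\label{th:closing}
Let $F$ be a nondegenerate response system with a strictly covered box $B$, and let $\varepsilon>0$. There are $\eta>0$ and $D\in\mathbb N$ such that for every response system $G$ with $\|G-F\|_\infty<\eta$, and in particular for $F$:
\begin{enumerate}[\normalfont (I)]
\item there is a multiple fixed point $S$ of order at most $D$ such that every point of $B$ is within $\varepsilon$ of $S$;
\item from each initial history in a nonempty open subset of $A^{D+1}$, suitable delays not exceeding $D$ produce an iteration in which $x_i^n$ comes infinitely often within $\varepsilon$ of every point of $B_i$, for every $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\delta<\varepsilon$ as in Lemma \ref{lem:cross}. Both conclusions of that lemma are strict inequalities, and $C,C'$ range over compact sets. So for each $a$ a finite family $\mathcal E_a$ of proper expressions is sufficient, with a uniform margin. Hence both conclusions remain true when these expressions are formed with any $G$ uniformly close enough to $F$. We form them with such a $G$. Let $L$ be the number of indices $a$ plus the total number of subterms in all the families $\mathcal E_a$, and put $D=2L$.

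(I) We use the separation argument familiar from the Hex theorem \cite{Gale}. The sign vector of $C$ for the index $a$ is $(\operatorname{sign}(E(C)-c_a))_{E\in\mathcal E_a}$. Put
$$
\psi_a(C)=\pm\min_{E\in\mathcal E_a}|E(C)-c_a|,
$$
with the minus sign exactly when this sign vector occurs on the face $c_a=\min Q_a$. The sign vector is locally constant where the minimum is positive, so $\psi_a$ is continuous. It is nonpositive on the face $c_a=\min Q_a$. By Lemma \ref{lem:cross}(ii), no sign vector occurs on both opposite faces, so $\psi_a$ is nonnegative on the face $c_a=\max Q_a$.

By Lemma \ref{lem:PM} there is $C$ such that $c_a=E_a(C)$ for every $a$, with some $E_a\in\mathcal E_a$. Let $S_i$ consist of the values at $C$ of all subterms of type $i$ of the $E_a$, including the $E_a$ themselves. Each of these values is a response to values in $S$. For a subterm other than a variable this is its definition. For a variable it follows from $c_a=E_a(C)$, because $E_a$ is proper. Thus $S$ is a multiple fixed point of order at most $L$, and $S_i$ meets every $Q_a$ of type $i$.

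(II) Suppose that the outputs of the last $L$ periods contain all coordinates of some $C\in Q^\delta$, each as an output of the firm of its type. This holds for a nonempty open set of histories. By Lemma \ref{lem:cross}(i), choose $E_a\in\mathcal E_a$ with $E_a(C)\in Q_a$. In the next $L$ periods the firms can evaluate the subterms of these expressions, one per period, with delays less than $2L$. All other delays are set to zero. The last $L$ periods then again contain a point of $Q^\delta$, and we repeat.
\end{proof}

\subsection{The converse of the contraction principle}

For $1\le r\le\infty$ let $\mathcal F^r$ be the space of $C^r$ response systems with values in $\Int A$, endowed with the $C^r$ topology. It is an open subset of a Fr\'echet space, hence a Baire space.

\begin{lemma}\label{lem:split}
If $T_i$ has a symmetry (\ref{eq:sym}), then there are $C^\infty$ functions $Y_j$, $j\in I_i$, not all zero, such that on the corresponding boxes
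\begin{equation}\label{eq:split}
V_0(F_i(y))=\sum_{j\in I_i}Y_j(y_j)\,\partial_jF_i(y),\qquad
Y_j(F_j(w^j))=\sum_{\alpha\text{ in block }j}V_\alpha(w_\alpha)\,\partial_\alpha F_j(w^j).
\end{equation}
In particular, {\normalfont (N2)} holds if no $F_j$ has a symmetry.
\end{lemma}

\begin{proof}
Denote the last sum by $R_j(w^j)$ and put $y_j=F_j(w^j)$. Then (\ref{eq:sym}) reads $V_0(F_i(y))=\sum_jR_j(w^j)\partial_jF_i(y)$. Freeze all blocks except $w^j$ and solve for $R_j$. This shows that $R_j$ is a smooth function of $y_j$.
\end{proof}

\begin{lemma}\label{lem:dense}
The nondegenerate systems are dense in $\mathcal F^r$.
\end{lemma}

\begin{proof}
Polynomial systems are dense. Let $m\ge2$ and let $d$ be large. We show that almost every polynomial $P$ of degree at most $d$ in $m$ variables has the property in (N1) and has no symmetry. The lemma then follows from Lemma \ref{lem:split}.

By Sard's theorem applied to the gradient, almost every $P$ has only nondegenerate critical points, so it has finitely many in a box. Also, almost every $P$ has nonzero coefficients at $w_1^d,\dots,w_m^d$, so it is not constant on any segment parallel to an axis. Take such a $P$ and $s\in\Int P(B)$. The interior of $B$ stays connected after the critical points are removed, so it contains a noncritical point with $P=s$. Near this point the level set is a smooth hypersurface. If $\partial_\alpha P$ vanished on an open piece of it, that piece would contain a segment parallel to an axis. So the zeros of each $\partial_\alpha P$ are nowhere dense in the hypersurface, which therefore contains a regular point.

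Suppose that $P$ has a symmetry. At some point $w^0$ one of the numbers $V_\alpha(w^0_\alpha)$ is nonzero, say the first. Near $w^0$,
$$
\partial_1P=\frac1{V_1}\Big(V_0(P)-\sum_{\alpha>1}V_\alpha\,\partial_\alpha P\Big).
$$
Differentiate this identity and use induction on the number of differentiations in $w_1$. Every derivative of $P$ at $w^0$ of order at most $d$ becomes a fixed rational function of those not involving $w_1$ and of the derivatives of $V_0,\dots,V_m$ of order less than $d$. Counting $w^0$ as well, we see that $P$ lies in the image of one of $m$ rational maps of
$$
m+\binom{d+m-1}{m-1}+(m+1)d
$$
parameters. For large $d$ this is less than the dimension $\binom{d+m}{m}$ of the space of polynomials. So these images have measure zero.
\end{proof}

\begin{lemma}\label{lem:dilate}
If $F\in\mathcal F^r$ is not contractive, then every neighbourhood of $F$ contains a nondegenerate system with a strictly covered box $B\supseteq K(F)$.
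\end{lemma}

\begin{proof}
Start with $G=F$ and $B=K(F)$. Then $B_i\subseteq G_i(B)$ for all $i$, and some side of $B$ has positive length. If another side is a point, strong connectivity gives $i$ and $j\in I_i$ such that $B_i$ is a point and $B_j$ is not. If $G_i$ is constant on $B$, add to it a small nonzero multiple of $x_j-c$, where $c\in B_j$. Now $G_i(B)$ is an interval of positive length containing $B_i$, and we replace $B_i$ by it. All the inclusions are preserved.

After fewer than $N$ steps $B$ has nonempty interior. Let $m$ be its centre. Replace $G$ by $m+\lambda(G-m)$ with $\lambda>1$ close to $1$. Then $B$ is strictly covered. It stays so after the approximation given by Lemma \ref{lem:dense}.
\end{proof}

\begin{theorem}\label{th:main}
Let $1\le r\le\infty$.
\begin{enumerate}[\normalfont (I)]
\item For all $F$ in an open and dense subset of $\mathcal F^r$, the following are equivalent:
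\begin{enumerate}[\normalfont (a)]
\item $F$ is contractive;
\item every delayed iteration converges;
\item every delayed iteration with bounded periodic delays converges;
\item $F$ has exactly one multiple fixed point.
\end{enumerate}
\item For all $F$ in a residual subset of $\mathcal F^r$, the box $K(F)$ is a Hausdorff limit of multiple fixed points of $F$.
\item Let $F^\theta=b+\lambda F$, where $\theta=(b,\lambda)$ ranges over an open subset of $\mathbb R^N\times(0,\infty)$. Suppose that every $F^\theta$ is a nondegenerate response system, and that no $F_i$ is constant on a segment parallel to an axis of its domain. Then for almost every $\theta$ the conclusions of {\normalfont (I)} and {\normalfont (II)} hold for $F^\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
The implications (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(d) hold for every system. The first is Theorem \ref{th:contr} and the second is trivial. For the third, an equilibrium exists. Two distinct multiple fixed points $S,S'$ would give the nontrivial one $\prod_i(S_i\cup S_i')$, contrary to (c) and Lemma \ref{lem:basic}(iii).

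(I) Let $\mathcal C$ be the set of contractive systems. Let $\mathcal P$ be the interior of the set of systems with a nontrivial multiple fixed point. By Lemma \ref{lem:dilate} and Theorem \ref{th:closing}, the complement of $\mathcal C$ lies in the closure of $\mathcal P$. Hence $\Int\mathcal C\cup\mathcal P$ is open and dense. All four statements are true on $\Int\mathcal C$ and false on $\mathcal P$.

(II) Multiple fixed points lie in $K$. Let $\mathcal G_\varepsilon$ be the interior of the set of systems $G$ with a multiple fixed point that is $\varepsilon$-dense in $K(G)$. It is enough to show that $\mathcal G_\varepsilon$ is dense.

Fix $F$. For $G$ near $F$, the box $K(G)$ lies in the $\varepsilon/2$-neighbourhood of $K(F)$. If $K(F)$ is a point, any equilibrium of $G$ is $\varepsilon$-dense in $K(G)$, so $F\in\mathcal G_\varepsilon$. Otherwise Lemma \ref{lem:dilate} and Theorem \ref{th:closing} give, arbitrarily near $F$, a nonempty open set of systems having a multiple fixed point within $\varepsilon/2$ of every point of $K(F)$. This open set lies in $\mathcal G_\varepsilon$.

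(III) Write $K(\theta)=K(F^\theta)$. By Lemma \ref{lem:basic}(ii), the ends of its sides are bounded semicontinuous functions of $\theta$. Almost every $\theta$ is a Lebesgue point of all of them. Fix such a $\theta$. If $K(\theta)$ is a point, there is nothing to prove. Otherwise strong connectivity and the assumption on segments show that all sides of $K(\theta)$ have positive length.

Consider the parameters $\theta'=\theta+\sigma(m-b,-\lambda)$, where $\sigma>0$ is small and each $m_i$ lies in the open middle third of $K_i(\theta)$. Near $\theta$ they fill an open cone, which has positive density at $\theta$. So along some sequence of these parameters $\theta'\to\theta$ and $K(\theta')\to K(\theta)$. Eventually $m\in\Int K(\theta')$. Since
$$
F^\theta=m+\frac{F^{\theta'}-m}{1-\sigma}\qquad\text{and}\qquad F_i^{\theta'}(K(\theta'))=K_i(\theta'),
$$
the box $K(\theta')$ is strictly covered for $F^\theta$. By Theorem \ref{th:closing}, $K(\theta)$ is a limit of multiple fixed points of $F^\theta$. In particular (d) fails, and so do (a), (b) and (c).
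\end{proof}

\section{Oligopoly Markets}

Let $N\ge3$ firms have continuous payoffs $\Pi_i:A\to\mathbb R$, each strictly quasi-concave in the firm's own output. The best responses form a response system with $I_i=\{j:j\ne i\}$. The box $K$ is the set of point-rationalizable profiles \cite{Bernheim}. For such games it is also the set that survives the successive elimination of dominated strategies \cite{Moulin}. Thus the market is dominance solvable exactly when it is contractive.

It is known that adaptive play is eventually confined to the strategies that survive this elimination \cite{MR}. Theorem \ref{th:main} shows that, for generic response functions, this bound is attained by the simplest behaviour: exact best responses to outputs observed a bounded time ago. By Lemma \ref{lem:basic}(iii), for every $\varepsilon>0$ a single periodic cycle brings each firm within $\varepsilon$ of each of its rationalizable outputs. Part (I) of the theorem extends Moulin's two player equivalence between stability and dominance solvability to generic markets with more firms, once stability includes bounded delays.

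\section{Application of the Main Results in Oligopoly Markets}

\subsection{Firms respond to the total output of their rivals}

In a Cournot market the responses have a special form, which an arbitrary perturbation destroys. In this case nondegeneracy can be checked directly.

\begin{assumption}\label{as:cournot}
There are $N\ge3$ firms, and:
\begin{enumerate}[\normalfont (1)]
\item $F_i(x)$ is the point of $A_i$ nearest to $g_i(\sum_{j\ne i}x_j)$, where $g_i$ is continuous on $\sum_{j\ne i}A_j$ and real analytic in its interior;
\item $g_i'$ and $g_i''$ have no common zero;
\item the functions $1$, $g_i(s)$, $g_i'(s)$, $sg_i'(s)$ are linearly independent.
\end{enumerate}
\end{assumption}

Condition (3) excludes only affine, power, exponential and logarithmic functions, up to affine changes of the argument and the value.

\begin{lemma}
Under Assumption \ref{as:cournot} the system is nondegenerate.
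\end{lemma}

\begin{proof}
If $t\in\Int F_i(B)$, then $t\in\Int A_i$ and $g_i-t$ changes sign inside $\sum_{j\ne i}B_j$. By (2), $g_i'\ne0$ at a point where the sign changes. This gives (N1).

Near a regular point the truncation to $A_i$ is inactive. Suppose that (\ref{eq:split}) holds. Its first identity says that $\sum_jY_j(y_j)$ is a smooth function of $\sum_jy_j$. A mixed second derivative shows that this function, and hence every $Y_j$, is affine. The same argument applied to the second identity shows that $Y_j(g_j(s))/g_j'(s)$ is affine in $s$ on an interval. By analyticity and (3), every $Y_j$ is zero. Lemma \ref{lem:split} gives (N2).
\end{proof}

Thus Theorem \ref{th:closing} applies to every strictly covered box of such a market. Conditions (2) and (3) are preserved when $g_i$ is replaced by $b_i+\lambda g_i$. So, as long as the responses are interior, Theorem \ref{th:main}(III) applies within the class of Cournot responses. For almost all levels $b$ and sensitivities $\lambda$, the market is either contractive or has delayed cycles that approximate all rationalizable outputs.

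\subsubsection{Example with isoelastic demand}

Let the price be the reciprocal of the total output, as in \cite{Puu}, and let all marginal costs be $1$. The best response to a total rival output $s$ is $\max\{0,\sqrt s-s\}$, extended continuously to $s=0$. Take $A_i=[0,1/4]$. The function $g(s)=\sqrt s-s$ has $g''<0$, and the functions
$$
1,\qquad \sqrt s-s,\qquad \frac1{2\sqrt s}-1,\qquad \frac{\sqrt s}2-s
$$
are linearly independent. So Assumption \ref{as:cournot} holds.

Let $N\ge5$ and $B_i=[3\varepsilon,1/4-\varepsilon]$ with $\varepsilon$ small. On $B$ the total rival output takes all values in $[1/4,1-4\varepsilon]$. Since $g(1/4)=1/4$ and $g(1-4\varepsilon)\le2\varepsilon$, the box $B$ is strictly covered. Hence this market has exact periodic delayed cycles in which the outputs of every firm are arbitrarily dense in $[0,1/4]$.

\subsection{A duopoly for which the converse fails}

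Let $A_1=A_2=[0,2]$ and
\begin{equation}\label{eq:example}
F_1(x,y)=\max\{0,\,2x-2-2|y-1|\},\qquad F_2(x,y)=F_1(y,x).
\end{equation}

\begin{theorem}\label{th:example}
\begin{enumerate}[\normalfont (I)]
\item The system (\ref{eq:example}) has $K=[0,2]^2$, so it is not contractive. Nevertheless every delayed iteration, even with unbounded delays, is eventually equal to $(0,0)$.
\item For every $D\in\mathbb N$ and $1\le r\le\infty$ there is a nonempty open set of noncontractive $C^r$ duopolies on $[-1,3]^2$, for each of which all iterations with delays at most $D$ converge to one equilibrium. These duopolies have no nontrivial multiple fixed point of order at most $D+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(I) The map $F_1(\cdot,1)$ is onto, so $K=[0,2]^2$. Consider a delayed iteration. Let $\Gamma$ be the additive group generated by $1$ and the coordinates of the initial history. If both arguments of $F_i$ lie in $\mathbb Z+2^m\Gamma$, then its value lies in $2\mathbb Z+2^{m+1}\Gamma$. Hence all outputs lie in $\Gamma$. Since $n-\tau_{ij}(n)\to\infty$, for every $m$ all late outputs lie in $2\mathbb Z+2^m\Gamma$.

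If $1\in2\mathbb Z+2^m\Gamma$, then $\Gamma$ contains an odd multiple of $2^{-m}$, and therefore $2^{-m}$ itself. This is false for large $m$, because $\Gamma$ is finitely generated. So late outputs differ from $1$. The value $2$ requires an argument equal to $1$. Hence from some time $n_0$ on, all outputs are less than $2$.

Choose $n_1\ge n_0$ such that $n-\tau_{ij}(n)\ge n_0$ for $n\ge n_1$. Let $e>0$ be the least of the numbers $2-x_i^n$ with $n_0\le n\le n_1$. We have $2-F_i(x)\ge\min\{2,2(2-x_i)\}$. By induction, $2-x_i^n\ge e$ for all $n\ge n_0$. Using the same inequality repeatedly, for every $m$ we get $2-x_i^n\ge\min\{2,2^me\}$ for all late $n$. Thus late outputs are zero.

(II) Extend $F$ to $\mathbb R^2$ by projecting its arguments onto $[0,2]$. The extension vanishes on $(-\infty,1]^2$, and by (I) its iterations are eventually zero. The space of pairs consisting of a history in $([-1,3]^2)^{D+1}$ and a sequence of delays bounded by $D$ is compact. The sets on which all coordinates of $x^{n-D},\dots,x^n$ are less than $1/2$ are open, increase with $n$ and cover this space. So one time $n_*$ works for all histories and delays. By compactness it also works for every system uniformly close enough to $F$.

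For small $\varepsilon>0$, let $\tilde F$ be a mollification within $\varepsilon/2$ of $F$ that vanishes on $[-1,1/2]^2$. Put $G_i=(1+2\varepsilon)\tilde F_i-\varepsilon$. Then $G\in\mathcal F^\infty$, $G_i(0,0)<0$, $G_1(2,1)>2$ and $G_2(1,2)>2$. So $[0,2]^2$ is strictly covered for all systems near $G$, and they are not contractive.

Every system $C^1$-close to $G$ maps $[-1,1/2]^2$ into itself as a contraction in the maximum norm. At time $n_*$ the last $D+1$ states of any iteration with delays at most $D$ lie in this box. Hence the iteration converges to the fixed point in the box. The last assertion follows from Lemma \ref{lem:basic}(iii).
\end{proof}

Part (I) shows that the nested box condition of \cite{Bertsekas} is not necessary for the convergence of all delayed iterations of a continuous map, in contrast with the finite case. Part (II) shows that in Theorem \ref{th:main} multiple fixed points of all orders are needed. Coupled and tripled fixed points, or those of any fixed order, do not decide whether a market is contractive.

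\subsection{Conclusion}

For generic markets, contraction towards the equilibrium in suitable units is both necessary and sufficient for convergence under all bounded delays of information. When it holds, the usual error estimates follow. When it fails, there are exact cycles, and generically they approximate all rationalizable outputs. Our results concern real valued decisions. They cover several products or prices per firm if each coordinate may be observed with its own delay. We do not know whether the converse holds when a whole vector of decisions must share one delay.

\end{document}
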